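# Unfactorability in Nonnegative Matrix Factorization: Recognizing Prime Matrices Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonnegative matrix factorization (NMF) can be unique only if the encoding matrix is unfactorable. The square counterparts of unfactorable matrices are the prime nonnegative matrices, whose classification has been studied since 1974. In this paper, any system of integer polynomial inequalities on the unit cube is converted, in polynomial time, into a nonsingular nonnegative integer matrix whose nontrivial factorizations correspond one-to-one to the solutions. Hence, for exact factorization with the dimension part of the input, primality and unfactorability are ∀ℝ-complete. If the entries of the factors must have finite binary expansions, primality is undecidable. It is also ∃ℝ-hard to distinguish almost dense unfactorable data from data with an almost entirely zero encoding. On the positive side, every nonsingular nonnegative $r\times r$ matrix is, up to scaling and permutation, a product of at most $r^2-r$ prime or elementary matrices. For rank-$r$ data, every local minimum of exact minimum-volume NMF with an entrywise positive basis has an unfactorable encoding.**

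***Index Terms*—Existential theory of the reals, nonnegative matrix factorization, prime matrices, sparse representation, uniqueness.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $\mathbb R_+^{M\times N}$ | Nonnegative real $M\times N$ matrices. |
| $\mathcal P_+$ | Generalized permutation matrices, i.e., permutation matrices times positive diagonal matrices. |
| $\mathbf 1,\ \mathbf e_i,\ \mathbf I$ | All-ones vector, $i$th unit vector, identity matrix. |
| $\operatorname{supp}\mathbf H,\ \Vert\mathbf H\Vert_0$ | Positions and number of the nonzero entries. |
| $\mathcal S(\mathbf H)$ | Sparseness, i.e., the fraction of zero entries. |
| $\succeq,\ \succ,\ \otimes$ | Elementwise inequalities, Kronecker product. |
| $\mathbb D=\mathbb Z[1/2]$ | Numbers with a finite binary expansion. |

## I. INTRODUCTION

NMF explains a nonnegative observation matrix as

$$\mathbf V=\mathbf W\mathbf H,\qquad \mathbf W\in\mathbb R_+^{M\times r},\quad \mathbf H\in\mathbb R_+^{r\times N}\tag{1}$$

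where the basis $\mathbf W$ holds the parts and the encoding $\mathbf H$ holds the sources [1]. This interpretation depends on uniqueness, and Donoho and Stodden asked when uniqueness holds [2]. Necessary conditions, sufficient conditions, and local tests are available [3]–[5].

Zhou *et al.* isolated a basic part of this question [6]. They called $\mathbf H$ *unfactorable* if it is not itself a nontrivial nonnegative mixture of $r$ nonnegative sources. Uniqueness requires this property. They proved that it holds when, for each row, the columns vanishing in that row have rank $r-1$. They also conjectured that a parallel condition holds at the local minima of minimum-volume-constrained (MVC) NMF.

The square version of the notion is older. Richman and Schneider defined the *primes* among nonnegative matrices and gave a necessary condition and a sufficient condition on their zero patterns [7]. Borosh *et al.* showed that the pattern does not determine primality [8]. Picci *et al.* obtained partial classifications, motivated by realization theory [9]. Boolean matrices [10], and stochastic and integer matrices of low dimension [11], [12], have been treated as well.

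Known hardness results concern different problems. Vavasis proved that it is NP-hard to decide whether a rank-$k$ matrix has an NMF of inner dimension $k$ [13]. Irrational factors [14], universality, and ∃ℝ-completeness [15], [16] were obtained without requiring the inner dimension to equal the rank. Bausch and Cubitt considered division into equal stochastic factors [17]. For primality, the matrix may be nonsingular, two factorizations are always present, and the question is whether a third exists.

In this paper, the nontrivial factorizations of a nonsingular matrix are shown to realize the solution set of any system of integer polynomial inequalities on a cube (Theorem 1). Recall that ∃ℝ consists of the problems reducible in polynomial time to the real solvability of polynomial systems. It contains NP, and ∀ℝ is the class of complements. The following worst-case consequences hold for exact factorization, with $r$ part of the input.

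1) Primality and unfactorability are ∀ℝ-complete. Thus neither has a characterization that can be checked in polynomial time, unless P = NP.
2) Primality over $\mathbb D$ is undecidable.
3) Even when $M=r$, so that an NMF always exists, it is ∃ℝ-hard to decide whether the best attainable sparseness is at most $\varepsilon$ or at least $1-\varepsilon$, for any fixed $\varepsilon\in(0,1/2)$.

An intermediate step strengthens Vavasis's theorem from NP-hardness to ∃ℝ-completeness.

Section II relates unfactorability to sparseness and volume. Section III gives the constructions, Section IV derives their consequences, and Section V concludes. Longer proofs are in the appendices.

## II. UNFACTORABLE AND PRIME MATRICES

All factorizations below are exact and nonnegative. The pairs $(\mathbf W,\mathbf H)$ and $(\mathbf W\mathbf P,\mathbf P^{-1}\mathbf H)$, $\mathbf P\in\mathcal P_+$, are counted as one factorization. Its *terms* are the products of the $l$th column of $\mathbf W$ with the $l$th row of $\mathbf H$.

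*Definition 1 [6]:* A matrix $\mathbf H\in\mathbb R_+^{r\times N}$ of rank $r$ is *unfactorable* if every factorization $\mathbf H=\mathbf G\mathbf H'$ with $\mathbf G\in\mathbb R_+^{r\times r}$ has $\mathbf G\in\mathcal P_+$.

*Definition 2 [7]:* A factorization $\mathbf A=\mathbf B\mathbf C$ within $\mathbb R_+^{r\times r}$ is *proper* if neither factor is in $\mathcal P_+$. A matrix $\mathbf A\notin\mathcal P_+$ is *prime* if it has no proper factorization. For a ring $\mathbb Z\subseteq\mathbb A\subseteq\mathbb R$, it is *prime over $\mathbb A$* if it has none with entries in $\mathbb A$.

Geometrically, no simplicial cone lies strictly between the orthant and the cone spanned by the columns of a nonsingular prime.

### A. Unfactorability and Sparseness

The matrices $\mathbf I+t\mathbf e_i\mathbf e_j^{\mathrm T}$ with $t>0$ and $i\ne j$ are called *elementary*. A matrix has *nested rows* if the support of one row is contained in that of another. The following lemma collects and slightly refines observations from [6] and [7].

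*Lemma 1:* Let $\mathbf V\in\mathbb R_+^{r\times N}$ have rank $r$, and let $\mathbf V=\mathbf W\mathbf H$ with $\mathbf W$ square.

1) After reordering the terms, $\operatorname{supp}\mathbf H\subseteq\operatorname{supp}\mathbf V$.
2) If $\mathbf W\notin\mathcal P_+$ and $\|\mathbf H\|_0=\|\mathbf V\|_0$, then $\mathbf V$ has nested rows.
3) If $\mathbf V$ has nested rows, then $\mathbf V=\mathbf E\mathbf V'$ with $\mathbf E$ elementary, $\mathbf V'\succeq0$, and $\|\mathbf V'\|_0<\|\mathbf V\|_0$.

*Proof:* Since $\mathbf W$ is nonsingular, its columns can be ordered to make its diagonal positive. This gives 1). In 2), the two supports coincide. An entry $w_{ij}>0$ with $i\ne j$ then places the support of row $j$ of $\mathbf V$ inside that of row $i$. For 3), subtract from the containing row the largest multiple of the contained row that preserves nonnegativity. ∎

By 1) and its transpose, a product of square nonnegative matrices lies in $\mathcal P_+$ only if each factor does.

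*Proposition 1:* Every $\mathbf V\in\mathbb R_+^{r\times N}$ of rank $r$ can be written as

$$\mathbf V=\mathbf A_1\cdots\mathbf A_\ell\mathbf H,\qquad \ell\le\|\mathbf V\|_0-\|\mathbf H\|_0\tag{2}$$

where each $\mathbf A_i$ is prime or elementary and $\mathbf H$ is unfactorable. If $N=r$, then $\mathbf H\in\mathcal P_+$ and $\ell\le r^2-r$.

*Proof:* It suffices to split one prime or elementary factor from a factorable $\mathbf V$ while reducing the number of nonzero entries. Lemma 1 does so if $\mathbf V$ has nested rows. Otherwise, choose $\mathbf V=\mathbf A\mathbf V'$ with square $\mathbf A\notin\mathcal P_+$ and $\|\mathbf A\|_0$ minimal. Lemma 1 gives $\|\mathbf V'\|_0<\|\mathbf V\|_0$.

Suppose that $\mathbf A=\mathbf B\mathbf C$ is proper. Minimality and the transposed lemma give $\|\mathbf B\|_0=\|\mathbf A\|_0$. Hence $\mathbf A=\mathbf A'\mathbf E$ with $\mathbf E$ elementary and $\|\mathbf A'\|_0<\|\mathbf A\|_0$. By minimality, $\mathbf A'\in\mathcal P_+$. Then $\mathbf V$ has the elementary left factor $\mathbf A'\mathbf E\mathbf A'^{-1}$, and so has nested rows. This contradiction shows that $\mathbf A$ is prime.

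For $N=r$, the factorization $\mathbf H=\mathbf H\mathbf I$ forces $\mathbf H\in\mathcal P_+$. ∎

Proposition 1 can be applied to $\mathbf H$ and $\mathbf W^{\mathrm T}$ in (1) when both have rank $r$. This yields the decomposition $\mathbf V=\mathbf W_1\mathbf G\mathbf H_1$ with unfactorable $\mathbf W_1^{\mathrm T}$ and $\mathbf H_1$ that is used in [6].

### B. Unfactorability and MVC NMF

The MVC model of [6] is

$$\min\ \det(\mathbf W^{\mathrm T}\mathbf W)\quad\text{s.t.}\quad \mathbf V=\mathbf W\mathbf H,\ \ \mathbf W\succeq0,\ \ \mathbf H\succeq0,\ \ \mathbf 1^{\mathrm T}\mathbf W=\mathbf 1^{\mathrm T}.\tag{3}$$

*Proposition 2:* Let $\mathbf V$ have rank $r$, and let $(\mathbf W,\mathbf H)$ be a local minimum of (3) with $\mathbf W\succ0$. Then $\mathbf H$ is unfactorable. If $\mathbf V$ has a factorization with pure sources, meaning that its encoding contains an $r\times r$ submatrix in $\mathcal P_+$, then $(\mathbf W,\mathbf H)$ is that factorization.

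The proof is given in Appendix A. For positive bases, this provides the unfactorability that the conjecture in [6] was aimed at, without using a rank condition.

*Remark 1:* Positivity cannot be dropped. The $3\times3$ circulant $\mathbf V$ with first row $(1/2,1/2,0)$ is prime [7]. Thus $(\mathbf I,\mathbf V)$ is an isolated feasible point of (3), although $(\mathbf V,\mathbf I)$ has pure sources and smaller volume.

## III. CONSTRUCTIONS

A *system* $\Sigma$ is a finite list of inequalities $p(\mathbf x)\ge0$. Each $p$ is an integer polynomial in $x_1,\dots,x_d$, written as a sum of monomials with unary exponents. Its solution set in $[0,1]^d$ is denoted by $\operatorname{Sol}(\Sigma)$.

### A. From Polynomial Systems to NMF at the Rank

Write $x_{w1}=x_w$, $x_{w0}=1-x_w$, and $\bar a=1-a$ for $a\in\{0,1\}$. Two kinds of constraints are sufficient. A *linear constraint* is

$$\sum_{w,a}\lambda_{wa}x_{wa}\le\lambda\tag{4}$$

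with integer data and $\lambda_{wa}\ge0$. A *gate* on six distinct variables $u,v,z_{00},z_{01},z_{10},z_{11}$ is

$$x_{ua}x_{vb}\le x_{z_{ab}},\qquad a,b\in\{0,1\}.\tag{5}$$

Each gate is accompanied by the linear constraint $\sum_{a,b}x_{z_{ab}}\le1$. Since the four products sum to one, equality then holds in (5).

Every monomial can be computed by gates with fresh output variables, a variable being copied by two linear constraints when it must be squared. The original inequalities become linear, and negative coefficients are removed by $-x_{w1}=x_{w0}-1$. The added variables are integer polynomials in the original ones and take values in $[0,1]$. Hence $\Sigma$ may be assumed to have this form.

Next, an acyclic directed graph is defined. Its nodes are

- two sinks $[w,0]$ and $[w,1]$ for every variable $w$;
- two nodes $o$ and $o'$;
- three nodes $\mu,\sigma_0,\sigma_1$ for every gate.

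The node $o'$ is said to *read* every variable. In a gate, $\mu$ reads $v$, and $\sigma_a$ reads $u,z_{a0},z_{a1}$. Each node has arcs to both sinks of every variable that it reads, and $o$ has arcs to all sinks. Finally, $\sigma_a$ has arcs to $\mu$, $[v,0]$, and $[v,1]$. The arc relation is transitive.

Let $k$ be the number of nodes, ordered so that all arcs point forward. Give the arcs weights $y(i,j)\ge0$, let $\mathbf Y$ be the weighted adjacency matrix, and put $\mathbf K=\mathbf I+\mathbf Y$. The weights are subjected to the following constraints, for all applicable indices:

$$\begin{aligned}
\text{(R1)}\quad& y(i,[w,0])+y(i,[w,1])\le1\qquad(i=o\text{ or }i\text{ reads }w)\\
\text{(R2)}\quad& y(\sigma_a,\mu)+y(\sigma_a,[u,\bar a])\le1\\
\text{(R3)}\quad& \textstyle\sum_{w,a}\lambda_{wa}\,y(o',[w,a])\le\lambda\qquad\text{(for each constraint (4))}\\
\text{(R4)}\quad& y(\sigma_a,\mu)\big(1-y(\mu,[v,\bar b])\big)+y(\sigma_a,[v,\bar b])+y(\sigma_a,[z_{ab},0])\le1\\
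\text{(C1)}\quad& y(o,[w,a])+y(i,[w,a])\ge1\qquad(i\text{ reads }w)\\
\text{(C2)}\quad& y(\sigma_0,\mu)+y(\sigma_1,\mu)\ge1.
\end{aligned}$$

Nonnegativity of the basis will enforce the lower bounds, and nonnegativity of the encoding will enforce the upper bounds. The product in (R4) comes from $\mathbf K^{-1}=\mathbf I-\mathbf Y+\mathbf Y^2$.

Each lower bound has the form $y(i,j)+y(i',j)\ge1$ and is assigned the vector

$$\mathbf p=\mathbf e_i+\mathbf e_{i'}-\mathbf e_j+\sum_{j\to l}\mathbf e_l.\tag{6}$$

Each upper bound is assigned a vector $\mathbf q$ with these prescribed entries:

- for (R1), the value $1$ at $i$, $[w,0]$, and $[w,1]$;
- for (R2), the value $1$ at $\sigma_a$, $\mu$, and $[u,\bar a]$;
- for (R3), the value $\lambda$ at $o'$ and $\lambda_{wa}$ at $[w,a]$;
- for (R4), the value $1$ at $\sigma_a$, $[v,\bar b]$, and $[z_{ab},0]$.

The remaining entries are *completed*, starting from the sinks, by $q_i=\sum_{i\to j}q_j$. In particular, unprescribed sinks receive zero.

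Let column $j$ of $\mathbf T$ be the completion of the single prescription $q_j=1$. Then $\mathbf T$ is unit upper triangular, and its off-diagonal support is the arc set. Let $\mathbf P$ have the rows $\mathbf p^{\mathrm T}$, let $\mathbf Q$ have the columns $\mathbf q$, and define

$$\mathbf X=\begin{bmatrix}\mathbf I\\ \mathbf P\end{bmatrix}\begin{bmatrix}\mathbf T&\mathbf Q\end{bmatrix}.\tag{7}$$

*Proposition 3:* From $\Sigma$ one can compute, in polynomial time, a nonnegative integer matrix $\mathbf X$ of rank $k\ge2$, without zero rows or columns, with the following properties.

1) Its factorizations of inner dimension $k$ are in bijection with $\operatorname{Sol}(\Sigma)$. They have the form $\mathbf X=\mathbf U(\mathbf x)\mathbf Z(\mathbf x)$, with entries that are integer polynomials in $\mathbf x$.
2) The first $k$ rows of $\mathbf U(\mathbf x)$ form a unit upper triangular matrix $\mathbf K(\mathbf x)$, which contains every $x_w$ and $1-x_w$ in fixed positions.
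3) Such a factorization exists over a ring $\mathbb Z\subseteq\mathbb A\subseteq\mathbb R$ if and only if $\operatorname{Sol}(\Sigma)$ meets $\mathbb A^d$.

The proof is given in Appendix B.

### B. From NMF at the Rank to Prime Matrices

Let $\mathbf X$ be any nonnegative integer $m\times n$ matrix of rank $k\ge2$ without zero rows or columns. Choose a nonsingular submatrix with rows $i_1,\dots,i_k$ and columns $j_1,\dots,j_k$. Set

$$\mathbf f_\alpha=\mathbf 1_m+\tau\mathbf e_{i_\alpha},\qquad \mathbf g_\beta=\mathbf 1_n+\tau\mathbf e_{j_\beta},\qquad 1\le\alpha,\beta\le k.$$

The determinant of $(\mathbf f_\alpha^{\mathrm T}\mathbf X\mathbf g_\beta)_{\alpha,\beta}$ is a polynomial in $\tau$ of degree exactly $2k$. Fix $\tau\in\{0,\dots,2k\}$ at which it is nonzero.

Let $\mathbf F$ be the $k\times km$ block diagonal matrix with blocks $\mathbf f_\alpha^{\mathrm T}$, and let $\mathbf G$ be the $kn\times k$ block diagonal matrix with blocks $\mathbf g_\beta$. With $\widetilde{\mathbf X}=\mathbf 1_k\mathbf 1_k^{\mathrm T}\otimes\mathbf X$, define

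$$\mathbf A=\begin{bmatrix}\mathbf I_{km}&\widetilde{\mathbf X}&\mathbf 0\\ \mathbf 0&\mathbf I_{kn}&\mathbf G\\ \mathbf F&\mathbf 0&\mathbf 0\end{bmatrix},\qquad r=k(m+n+1).\tag{8}$$

The Schur complement of the leading $2\times2$ block is $\mathbf F\widetilde{\mathbf X}\mathbf G=(\mathbf f_\alpha^{\mathrm T}\mathbf X\mathbf g_\beta)$. Thus $\mathbf A$ is nonsingular.

*Proposition 4:* The proper factorizations of $\mathbf A$ are in bijection with the factorizations $\mathbf X=\mathbf U\mathbf Z$ of inner dimension $k$, through

$$\mathbf B=\begin{bmatrix}\mathbf I&\mathbf 1_k\otimes\mathbf U&\mathbf 0\\ \mathbf 0&\mathbf 0&\mathbf I\\ \mathbf F&\mathbf 0&\mathbf 0\end{bmatrix},\qquad
\mathbf C=\begin{bmatrix}\mathbf I&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf 1_k^{\mathrm T}\otimes\mathbf Z&\mathbf 0\\ \mathbf 0&\mathbf I&\mathbf G\end{bmatrix}.\tag{9}$$

The proof is given in Appendix C. It builds on the idea behind the sufficient condition in [7]: where there is no positive $2\times2$ submatrix, a term is confined to one row or one column. The two constructions together give the main result.

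*Theorem 1:* From a system $\Sigma$ one can compute, in polynomial time, a nonsingular nonnegative integer matrix $\mathbf A$ with the following properties.

1) Its proper factorizations are in bijection with $\operatorname{Sol}(\Sigma)$. They have the form $\mathbf A=\mathbf B(\mathbf x)\mathbf C(\mathbf x)$, with entries that are integer polynomials in $\mathbf x$.
2) For every ring $\mathbb Z\subseteq\mathbb A\subseteq\mathbb R$, it is prime over $\mathbb A$ if and only if $\operatorname{Sol}(\Sigma)\cap\mathbb A^d=\emptyset$.
3) For every solution $\mathbf x$, both $\mathbf B(\mathbf x)$ and $\mathbf C(\mathbf x)$ are prime.

*Proof:* Part 1) follows from Propositions 3 and 4. So does 2), because any rescaling and reordering of (9) still contains a factorization of $\mathbf X$ as a pair of submatrices.

For 3), suppose that $\mathbf B(\mathbf x)=\mathbf B(\mathbf x')\mathbf D$ with $\mathbf D\succeq0$. The $k$ middle columns of $\mathbf B$ are exactly those that vanish in the last two block rows. Hence $\mathbf K(\mathbf x)=\mathbf K(\mathbf x')\mathbf D_0$ with $\mathbf D_0\succeq0$. The matrix $\mathbf D_0$ is unit upper triangular, so $\mathbf K(\mathbf x)\succeq\mathbf K(\mathbf x')$. Comparing the entries $x_w$ and $1-x_w$ gives $\mathbf x=\mathbf x'$, and therefore $\mathbf D=\mathbf I$.

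If $\mathbf B(\mathbf x)=\mathbf B_1\mathbf B_2$ were proper, then $(\mathbf B_1,\mathbf B_2\mathbf C(\mathbf x))$ would be a proper factorization of $\mathbf A$. Thus $\mathbf B_1$ would equal some $\mathbf B(\mathbf x')$ up to $\mathcal P_+$, and the preceding paragraph would force $\mathbf B_2\in\mathcal P_+$. A proper factorization $\mathbf C(\mathbf x)=\mathbf C_1\mathbf C_2$ is excluded in the same way by considering $(\mathbf B(\mathbf x)\mathbf C_1,\mathbf C_2)$. ∎

## IV. COMPLEXITY AND EXAMPLES

The following published facts are used.

F1) Solvability in $[1/2,2]^d$ of equations of the forms $x=1$, $x+y=z$, and $xy=1$ is ∃ℝ-complete [18]. After rescaling, deciding whether $\operatorname{Sol}(\Sigma)\ne\emptyset$ is ∃ℝ-hard.

F2) Solvability of integer linear inequalities in $\{0,1\}^d$ is NP-complete [19]. So is deciding whether the support of a matrix is a union of at most $k$ rectangles, i.e., products of a row set and a column set [20].

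F3) Solvability of integer polynomial equations in $\mathbb D$ is undecidable. This follows from the theorems of Matiyasevich and J. Robinson; see [21].

The last fact is needed with bounded unknowns.

*Lemma 2:* It is undecidable whether $\operatorname{Sol}(\Sigma)$ meets $\mathbb D^d$.

The proof is given in Appendix D.

*Theorem 2:* For nonsingular nonnegative integer matrices, primality is ∀ℝ-complete over $\mathbb R$, coNP-complete over $\mathbb Z$, and undecidable over $\mathbb D$. Deciding whether a nonnegative integer matrix has an NMF of inner dimension equal to its rank is ∃ℝ-complete over $\mathbb R$ and undecidable over $\mathbb D$.

*Proof:* The lower bounds follow from Theorem 1 and Proposition 3, together with F1), F2), and Lemma 2. A nonsingular nonnegative $\mathbf B$ lies outside $\mathcal P_+$ exactly when $\sum_l\sum_{i\ne j}b_{il}b_{jl}>0$. Hence the existence of a factorization, or of a proper one, is an existential sentence of polynomial length. Over $\mathbb Z$, no entry of a factor exceeds the largest entry of $\mathbf A$, so a proper factorization is a short certificate. ∎

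The next result concerns unfactorability and the sparsest encoding when there are as many observations as sources.

*Theorem 3:* Fix $\varepsilon\in(0,1/2)$. From $\Sigma$ one can compute, in polynomial time, a nonnegative integer $r\times N$ matrix $\mathbf V$ of rank $r$ with $\mathcal S(\mathbf V)\le\varepsilon$ and the following properties.

1) If $\operatorname{Sol}(\Sigma)=\emptyset$, then $\mathbf V$ is unfactorable. Thus every feasible point of (3) has $\mathcal S(\mathbf H)\le\varepsilon$ and $\det(\mathbf W^{\mathrm T}\mathbf W)=1$.
2) Otherwise, some feasible point has $\mathcal S(\mathbf H)\ge1-\varepsilon$ and $\det(\mathbf W^{\mathrm T}\mathbf W)\le2^{-r/2}$.

In particular, unfactorability is ∀ℝ-complete. Equivalently, deciding whether a given rank-$r$ NMF is unique is ∀ℝ-complete already for the basis $\mathbf W=\mathbf I$.

The proof is given in Appendix E. Criteria that use only the positions of the zeros meet a similar obstacle.

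*Corollary 1:* It is coNP-complete to decide whether every nonnegative matrix with a given square zero pattern is prime. Equivalently, recognizing the Boolean primes of [10] is coNP-complete.

The proof is at the end of Appendix C.

*Example 1:* For the system $2x^2=1$, Theorem 1 gives a nonsingular integer matrix that is prime over $\mathbb Q$. Over $\mathbb R$, it is a product of two primes in exactly one way.

*Example 2:* For $(2x_1-1)^2+(2x_2-1)^2=1$, the factorizations into two primes are parametrized by a circle. Thus the decomposition (2) can be far from unique.

*Example 3:* Normalize the columns of $\mathbf A$ to sum to one. Every factorization can then be rescaled so that both factors are column stochastic. Hence it is ∃ℝ-complete to decide whether a nonsingular rational Markov transition matrix splits into two steps on the same state space, neither of which is a permutation.

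## V. CONCLUSION

Unfactorable encodings exist for all data of full row rank, and the local minima of MVC NMF with a positive basis and rank-$r$ data provide them. Recognizing them is nevertheless as hard as refuting an arbitrary real polynomial system, and the same holds for nonsingular primes. Unless P = NP, every efficiently checkable sufficient condition for uniqueness must therefore miss some unique factorizations.

These are worst-case results for exact factorization. Approximate factorization, primality when both factors must be doubly stochastic, and decidability over $\mathbb Q$ are not settled here.

## APPENDIX A
## PROOF OF PROPOSITION 2

Let $\mathbf H=\mathbf G\mathbf H'$. The matrix $\mathbf G$ is nonsingular and can be scaled to be column stochastic. For any column stochastic $\widehat{\mathbf G}$ near $\mathbf G$, the pair

$$(\mathbf W\mathbf G\widehat{\mathbf G}^{-1},\ \widehat{\mathbf G}\mathbf H')$$

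is near $(\mathbf W,\mathbf H)$ and is feasible, because $\mathbf W\succ0$. Its cost is $\det(\mathbf W^{\mathrm T}\mathbf W)(\det\mathbf G/\det\widehat{\mathbf G})^2$. Hence $\mathbf G$ locally maximizes $|\det|$ among column stochastic matrices.

Replacing column $l$ by a probability vector $\mathbf g$ multiplies the determinant by $(\mathbf G^{-1}\mathbf g)_l$, which is linear in $\mathbf g$. Every nonsingular local maximizer therefore satisfies

$$(\mathbf G^{-1})_{li}=1\quad\text{whenever }g_{il}>0.\tag{10}$$

Suppose that column $j$ has positive entries in rows $i\ne i'$. Put $\mathbf d=\mathbf G^{-1}(\mathbf e_i-\mathbf e_{i'})$. By (10), $d_j=0$. For small $s$, the matrix $\mathbf G_s=\mathbf G(\mathbf I+s\mathbf d\mathbf e_j^{\mathrm T})$ is column stochastic and has the same determinant, so it is a local maximizer too.

Since $(\mathbf G\mathbf d)_i=1$, there is an $l\ne j$ with $g_{il}>0$ and $d_l\ne0$. But

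$$(\mathbf G_s^{-1})_{li}=(\mathbf G^{-1})_{li}-sd_l(\mathbf G^{-1})_{ji}=1-sd_l,$$

which contradicts (10) for $\mathbf G_s$. Thus $\mathbf G$ is a permutation matrix.

If $\mathbf V=\mathbf W_*\mathbf H_*$ has pure sources, the columns of $\mathbf W_*$ are positive multiples of columns of $\mathbf V$. Hence $\mathbf W_*=\mathbf W\mathbf G$ with $\mathbf G\succeq0$, and $\mathbf H=\mathbf G\mathbf H_*$. The first part gives $\mathbf G\in\mathcal P_+$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 3

*Step 1: The admissible weights correspond to the solutions.* Suppose that $\mathbf Y$ satisfies all constraints, and put $x_w=y(o,[w,0])$. Let $i$ read $w$. The four weights from $o$ and $i$ to the sinks of $w$ sum to at most two by (R1), and to at least two by (C1). All four inequalities are therefore tight, and

$$y(o,[w,a])=x_{w\bar a},\qquad y(i,[w,a])=x_{wa}.\tag{11}$$

Since $o'$ reads every variable, this applies to every $w$ and gives $x_w\in[0,1]$.

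Constraint (R2) now says that $y(\sigma_a,\mu)\le x_{ua}$, and (C2) forces equality. Constraint (R3) becomes (4), and (R4) becomes

$$x_{ua}x_{vb}+y(\sigma_a,[v,\bar b])\le x_{z_{ab}}.$$

Sum over $a,b$ and use $\sum x_{z_{ab}}\le1$. This shows that the four weights $y(\sigma_a,[v,\bar b])$ vanish. Hence $\mathbf x$ is a solution, and it determines every weight. Conversely, for each solution these formulas give admissible weights $\mathbf Y(\mathbf x)$, all in $[0,1]$.

*Step 2: The constraints are equivalent to*

$$\mathbf P\mathbf K\succeq0,\qquad \mathbf K^{-1}\begin{bmatrix}\mathbf T&\mathbf Q\end{bmatrix}\succeq0.\tag{12}$$

For the vector (6), $(\mathbf p^{\mathrm T}\mathbf K)_j=y(i,j)+y(i',j)-1$. For a column $\mathbf q$, the vector $\mathbf c=\mathbf K^{-1}\mathbf q$ obeys

$$c_i=q_i-\sum_{i\to j}y(i,j)c_j.\tag{13}$$

At the first node listed in its prescription, (13) is the slack of the corresponding upper bound. This is immediate for $o$, $o'$, and $\mu$, whose arcs end at sinks. For $\sigma_a$, the variables of the gate are distinct, so $c_\mu$ equals $0$ in (R1), $1$ in (R2), and $1-y(\mu,[v,\bar b])$ in (R4). Thus (12) implies all constraints.

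Conversely, let $\mathbf Y=\mathbf Y(\mathbf x)$. For $l\ne j$ in (6), we have $(\mathbf p^{\mathrm T}\mathbf K)_l\ge p_l-y(j,l)\ge0$. For each column of $[\mathbf T\ \mathbf Q]$, induction from the sinks gives $0\le c_i\le q_i$. At a completed node, this follows from (13) and $y(i,j)\le1$. At a prescribed node, $c_i$ is either $q_i\ge0$ or the slack of a satisfied constraint. Hence (12) holds.

*Step 3: All factorizations arise in this way.* The matrix (7) has rank $k$. Each solution gives the nonnegative factors

$$\mathbf U=\begin{bmatrix}\mathbf I\\ \mathbf P\end{bmatrix}\mathbf K,\qquad \mathbf Z=(\mathbf I-\mathbf Y+\mathbf Y^2)\begin{bmatrix}\mathbf T&\mathbf Q\end{bmatrix}.\tag{14}$$

Conversely, let $\mathbf X=\mathbf U\mathbf Z$ have inner dimension $k$. The leading block of this identity reads $\mathbf T=\mathbf U_1\mathbf Z_1$. By the transpose of Lemma 1, the terms can be ordered so that $\operatorname{supp}\mathbf U_1\subseteq\operatorname{supp}\mathbf T$. Then $\mathbf U_1$ is triangular and nonsingular, and rescaling its diagonal to one gives a matrix $\mathbf K=\mathbf I+\mathbf Y$ with $\mathbf Y\succeq0$ supported on the arcs.

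Since $\mathbf U$ and $\mathbf X$ have the same column space, the factorization is (14). Steps 1 and 2 give $\mathbf Y=\mathbf Y(\mathbf x)$ for a solution $\mathbf x$. Different solutions give different factorizations, because $\mathbf I$ is the only unit triangular member of $\mathcal P_+$.

Suppose that the factors have entries in $\mathbb A$. After the reordering, $\mathbf U_1$ and $\mathbf Z_1$ are both triangular, and corresponding diagonal entries have product one. The rescaling therefore stays within $\mathbb A$, and $\mathbf x\in\mathbb A^d$. The converse is clear from (14).

Zero rows and columns of $\mathbf X$ can be deleted, since they correspond to zero rows of $\mathbf U$ and zero columns of $\mathbf Z$. If (7) has a negative entry, then (14) shows that $\Sigma$ has no solution. In that case, output the $4\times4$ circulant with first row $(1,1,0,0)$ instead. It has rank three but needs four terms, because no term can cover two of its diagonal entries. ∎

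## APPENDIX C
## PROOFS OF PROPOSITION 4 AND COROLLARY 1

Multiplication shows that (9) is a proper factorization. Conversely, let $\mathbf A=\mathbf B\mathbf C$. Each of the $r$ terms is supported on a rectangle inside $\operatorname{supp}\mathbf A$. The three block rows of (8) are called *upper*, *middle*, and *lower*.

The nonzero entries outside $\widetilde{\mathbf X}$ form $2k$ groups. *Left group* $\alpha$ consists of the $2m$ entries in the columns passing through $\mathbf f_\alpha^{\mathrm T}$. *Right group* $\beta$ consists of the $2n$ entries in the rows passing through $\mathbf g_\beta$.

A term that meets a group lies in one row or one column. Indeed, a column of a left group has only two nonzero entries, and their rows share no other nonzero column. The argument for right groups is symmetric. No row or column meets two groups, so each term belongs to at most one group. The remaining terms, including any zero terms, are called *inner*. They are supported in $\widetilde{\mathbf X}$.

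The $m$ identity entries of a left group lie in distinct rows and columns, so the group has at least $m$ terms. Call it *tight* if it has exactly $m$. In that case each term contains an identity entry. To cover $\mathbf f_\alpha^{\mathrm T}$, these terms must be the $m$ columns of the group, and so they avoid $\widetilde{\mathbf X}$. Likewise, a right group has at least $n$ terms, and it is called tight if it has exactly $n$, in which case they are its middle rows.

Since $r=km+kn+k$, the number of inner terms plus the total excess of the groups equals $k$. Three cases remain.

*Case 1: Some left group $\alpha$ and some right group $\beta$ are tight.* The $(\alpha,\beta)$ copy of $\mathbf X$ is then covered by inner terms alone. It has rank $k$, so there are exactly $k$ inner terms and every group is tight. The inner terms sum to $\widetilde{\mathbf X}$. Their factors span its column and row spaces, and therefore have the forms $\mathbf 1_k\otimes\mathbf U$ and $\mathbf 1_k^{\mathrm T}\otimes\mathbf Z$. This is (9), and the inner terms determine the factorization of $\mathbf X$.

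*Case 2: No left group is tight.* Then each left group has exactly $m+1$ terms, every right group is tight, and there are no inner terms. Since $\mathbf X$ has no zero row, every upper row carries a term confined to that row. The one remaining term of left group $\alpha$ must cover all $m\ge2$ entries of $\mathbf f_\alpha^{\mathrm T}$, so it lies in a lower row. The $r$ terms thus lie in $r$ distinct rows, and $\mathbf B\in\mathcal P_+$.

*Case 3: No right group is tight.* Symmetrically, $\mathbf C\in\mathcal P_+$.

This proves Proposition 4.

For Corollary 1, take any $k\ge1$ and any zero-one matrix $\mathbf X$ with at least two rows and two columns, none of them zero. Form (8) with all-ones vectors $\mathbf f_\alpha,\mathbf g_\beta$. The division into cases, and Cases 2 and 3, used only supports. Hence a proper factorization of any matrix with this pattern falls under Case 1 and expresses $\operatorname{supp}\mathbf X$ as a union of at most $k$ rectangles. Conversely, such a union gives zero-one matrices $\mathbf U,\mathbf Z$, and (9) is then a proper factorization of a matrix with this pattern. Hardness follows from F2). The zero patterns of two factors provide the certificate needed for membership in coNP. ∎

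## APPENDIX D
## PROOF OF LEMMA 2

Let $\mathbb D_1=\mathbb D\cap[-1,1]$. The substitution $y=2x-1$ shows that it suffices to use unknowns in $\mathbb D_1$. Steps 1 and 2 adapt two standard devices, the Diophantine definition of nonzero elements and the Pell equation [21], to bounded unknowns.

*Step 1: Nonzero elements.* An element $t\in\mathbb D_1$ is nonzero if and only if

$$tc=(3a-1)(5b-1)\quad\text{for some }a,b,c\in\mathbb D_1.\tag{15}$$

The right side never vanishes on $\mathbb D$. Conversely, write $t=\pm2^et_1t_2$, where $e\in\mathbb Z$, the integer $t_1$ is coprime to $6$, and $t_2$ is a power of $3$. The $a\in\mathbb D$ with $3a-1\in t_1\mathbb D$ form a coset of $t_1\mathbb D$, which is dense in $\mathbb R$. The $b$ with $5b-1\in t_2\mathbb D$ are likewise dense. Choosing $a$ near $1/3$ and $b$ near $1/5$ gives $c\in\mathbb D_1$.

*Step 2: Small coprime elements.* Let

$$\Gamma=\{a+b\sqrt{-7}:\ a,b\in\mathbb D,\ a^2+7b^2=1\}.$$

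The coordinates $a,b$ automatically lie in $\mathbb D_1$. Put $\pi=(1+\sqrt{-7})/2$. The ring of integers $\mathbb Z[\pi]$ has units $\pm1$, and $2=\pi\bar\pi$ is a factorization into primes. An element of $\Gamma$ is a unit of $\mathbb Z[\pi,1/2]$, so it equals $\pm\pi^i\bar\pi^j$, and its norm forces $i+j=0$. Hence

$$\Gamma=\{\pm\omega^i:i\in\mathbb Z\},\qquad \omega=\pi/\bar\pi=(-3+\sqrt{-7})/4.$$

For $\gamma,\gamma'\in\Gamma$, define

$$s=\operatorname{Re}(\omega\gamma^2),\qquad s'=\operatorname{Re}(\omega^2\gamma'^4).\tag{16}$$

These are polynomials over $\mathbb D$ in the coordinates of $\gamma$ and $\gamma'$. They equal $\operatorname{Re}\omega^i$ and $\operatorname{Re}\omega^{2j}$, where $i$ and $j$ range over the odd integers. The trace of $\omega$ is $-3/2$, so $\omega$ is not a root of unity. Both families of powers are therefore dense in the unit circle, and $|s|,|s'|$ can be made arbitrarily small.

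Moreover, $s$ and $s'$ are coprime in $\mathbb D$. If an odd prime $p$ divided both, then $\omega^{2i}=\omega^{4j}=-1$ in $\mathbb D[\sqrt{-7}]/(p)$. Thus $\omega^{4ij}$ would equal both $1$ and $-1$, which is impossible.

*Step 3: Unbounded unknowns.* Every element of $\mathbb D$ is a quotient $y/t$ with $y,t\in\mathbb D_1$ and $t\ne0$. Such a quotient lies in $\mathbb D$ if and only if

$$ys=tc_1,\qquad ys'=tc_2\tag{17}$$

for some $s,s'$ of the form (16) and $c_1,c_2\in\mathbb D_1$. Necessity follows by taking $s,s'$ small. Sufficiency follows because $s,s'$ generate the unit ideal of the principal ideal domain $\mathbb D$.

Given a polynomial equation over $\mathbb D$, replace each unknown by such a quotient. Add (15), (17), and the equations defining $\Gamma$, with fresh auxiliary unknowns, and clear denominators. The new system is solvable in $\mathbb D_1$ exactly when the original equation is solvable in $\mathbb D$. The lemma follows from F3). ∎

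## APPENDIX E
## PROOF OF THEOREM 3

Take $\mathbf X$ from Proposition 3. Append the sum of its columns, which is a positive column, and then repeat rows until $m\ge4(n+1)/\varepsilon$. The rank is unchanged, and each factorization of inner dimension $k$ extends uniquely. Form $\mathbf A$ by (8).

Let $\mathbf a$ be a column of $\mathbf A$ passing through the positive column of $\mathbf X$, and let $\mathbf e$ be the unit vector of a middle row. Define

$$\mathbf V=\begin{bmatrix}\mathbf A&\mathbf e&\mathbf a\mathbf 1_L^{\mathrm T}\end{bmatrix},\qquad L=\lceil4r/\varepsilon\rceil.$$

The first $r+1$ columns make up a fraction at most $\varepsilon/2$ of all columns. The vector $\mathbf a$ has at most $k(n+1)\le\varepsilon r/4$ zeros. Hence $\mathcal S(\mathbf V)\le\varepsilon$.

A factorization $\mathbf V=\mathbf W\mathbf H$ restricts to $\mathbf A=\mathbf W\mathbf C$. If $\mathbf C\in\mathcal P_+$, then $\mathbf e$ is a nonnegative combination of columns of $\mathbf A$. This is impossible, because each of them has at least two positive entries. If $\Sigma$ has no solution, $\mathbf A$ is prime, and so $\mathbf W\in\mathcal P_+$. This proves 1).

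If $\Sigma$ has a solution, take $\mathbf B$ from (9). The vector $\mathbf e$ is one of its columns, and $\mathbf a$ is a nonnegative combination of at most $k+1\le\varepsilon r/4$ of them. Thus $\mathbf V=\mathbf B\mathbf H$ with $\mathcal S(\mathbf H)\ge1-\varepsilon$.

Normalize the columns of $\mathbf B$ to sum to one, call the result $\mathbf W$, and rescale $\mathbf H$ accordingly. At least $k(m-1)$ columns of $\mathbf W$ have exactly two nonzero entries, both equal to $1/2$. All other columns have Euclidean norm at most one. Hadamard's inequality and $m\ge n+3$ give

$$\det(\mathbf W^{\mathrm T}\mathbf W)\le2^{-k(m-1)}\le2^{-r/2}.$$

This proves 2). Hardness follows from F1), and membership in ∀ℝ follows as in Theorem 2. ∎
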